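# RAFT: Rescaled Acceleration Free of Tuning for Norm-Regularized Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Saligrama proposed rescaling each proximal gradient iterate by a line search. We show that rescaling can replace all the tuning of an accelerated proximal method, including the choice of norm and mirror map. For any positively homogeneous convex regularizer, our algorithm takes one gradient, one proximal step and one exact line search per iteration, and it has no parameters. Its last iterate attains the optimally tuned rate for every degree of Hölder smoothness and every level of gradient noise. The constants are absolute, there are no logarithmic factors, and no bound on the solution is needed. With one scale per group of variables or per singular value, a single run also matches the bounds of accelerated mirror descent in all geometries with the corresponding symmetry. For group LASSO, the rate then depends only on the columns that the solution uses. For trace-norm regression, all the scales have closed forms. Finally, we prove that no such guarantee is possible for general convex regularizers.

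## 1 Introduction

Accelerated proximal gradient (APG) methods such as FISTA [1] are the standard solvers for

$$\min_{x\in\mathbb R^n} f(x)=f_1(x)+f_2(x).\tag{1}$$

Here $f_1:\mathbb R^n\to\mathbb R$ is convex. We assume that $f_2$ is *sublinear*: it is closed and convex, $f_2(0)=0$, and $f_2(\theta x)=\theta f_2(x)$ for $\theta>0$. This covers all norm penalties and conic constraints.

Zhang and Saligrama [2] observed that optimizing the step size of APG exactly is usually hard, whereas optimizing the scale of an iterate is cheap. Their algorithm RAPID rescales every iterate. It still needs a step size, and its bound improves on that of FISTA only by a term that may vanish. The speed of APG thus continues to depend on two choices.

**(i) The step size.** Its best value depends on the smoothness, the noise and the size of the solution. Universal methods [3, 4] learn the smoothness, but take a target accuracy when the gradient is only Hölder continuous. Recent deterministic methods also adapt to growth conditions, through inner searches or bundle subproblems [5, 6]. Noise-adaptive methods need the diameter of the domain [7, 8] or lose logarithmic factors [9]. With stochastic gradients alone, some such loss is unavoidable [10]. Nemirovski [11] showed that exact low-dimensional searches can remove the step size entirely, but his method and its successors [12, 13] have no proximal step.

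**(ii) The geometry.** A suitable norm and mirror map can improve the bound by powers of the dimension [14], and the best choice depends on the unknown solution. There are methods that learn a diagonal preconditioner [15, 16] or compete with several norms [17, 18], at some overhead.

### 1.1 Our Contributions

Our first contribution is an algorithm, *Rescaled Acceleration Free of Tuning* (**RAFT**). It applies the proximity operator to an average of gradients, splits the output into pieces, and optimizes the scale of each piece. The reason this works is that all step sizes, radii and symmetric mirror maps produce the same pieces and differ only in their scales.

Our second contribution is its analysis. For every iteration count $T$ and every comparison point $u$, Theorem 1 and Corollary 1 give

$$\mathbb E f(x_T)-f(u)\le \frac{11\,HR^{1+\nu}}{T^{\nu+(1+\nu)/q}}+\frac{16\,\sigma R}{T^{1-1/p}}.\tag{2}$$

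Here $\nabla f_1$ is $\nu$-Hölder with constant $H$, and the gradient noise has $p$-th moment at most $\sigma^p$. The number $R$ is the size of $u$ under a mirror map that is uniformly convex of degree $q$. In the Euclidean case, $q=2$ and $R=\|u\|_2$. These are the classical optimal rates of tuned first-order methods [14, 19, 20].

The algorithm is given none of these quantities, so (2) holds for all admissible choices at once. In the smooth, noiseless Euclidean case, the rate $1/T^2$ without knowledge of $H$ is already known [1, 4]. To our knowledge, (2) is the first guarantee for a proximal method that adapts to smoothness, noise and solution size together at constant cost. It is also, to our knowledge, the first to do so over infinite families of geometries.

Our third contribution shows that homogeneity cannot simply be dropped. For polyhedral constraints, no deterministic method that is not told the smoothness constant $L$ can guarantee error below $L\|x^*\|_2^2/5$ in any fixed number of proximal steps. This holds even with free subspace searches (Theorem 2).

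Several ingredients are borrowed. We use regularized dual averaging [21], optimistic online learning [22], its conversion into acceleration [7, 8, 23], and the inexact smoothness condition of [24]. Step-size invariance on cones underlies predictive regret matching [25], and direction is separated from magnitude in [17]. For $f_2=0$ and a single piece, RAFT is close to a line-search method of [12].

Section 2 describes the algorithm and Section 3 applies it to the problems of [2]. Section 4 contains the proofs, and Section 5 concludes.

## 2 Algorithms

**Definition 1 (Proximity operator).** We write $\mathrm{prox}_{f_2}(v)=\arg\min_x\{f_2(x)+\frac12\|x-v\|_2^2\}$. For matrices, $\|\cdot\|_2$ is the Frobenius norm.

**Definition 2 (Splittings).** A splitting writes each $z$ as a sum of *pieces* and comes with a symmetry group $\mathcal G$. We use two kinds.

- *Block splitting.* The variables form $m$ blocks, and $f_2$ is a sum of sublinear functions of the individual blocks. The pieces of $z$ are its nonzero blocks, padded with zeros. The group $\mathcal G$ applies an arbitrary orthogonal map to each block. The case $m=1$, called the *single ray*, is available for every sublinear $f_2$.
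- *Spectral splitting.* The variable is a matrix and $f_2=\lambda\|\cdot\|_*$ is a multiple of the trace norm, with $\lambda\ge0$. The pieces are the nonzero rank-one terms of a singular value decomposition. The group $\mathcal G$ consists of the maps $X\mapsto UXV^T$ with $U,V$ orthogonal.

Let $K(z)$ be the cone of nonnegative combinations of the pieces, with $K(0)=\{0\}$. In both cases $f_2$ is linear on $K(z)$.

**Algorithm 1 (RAFT).** Set $x_0=0$ and $\bar g_0=0$, and obtain a gradient estimate $\hat g_0$ at $x_0$. For $t=1,2,\dots$, let $\eta_t=2/(t+1)$ and perform three steps.

- **Step 1:** Compute the proximal step
$$z_t=\mathrm{prox}_{f_2}(-c_t),\qquad c_t=(1-\eta_t)\bar g_{t-1}+\eta_t\hat g_{t-1}.$$
- **Step 2:** Set $x_t=\alpha_tx_{t-1}+v_t$, where $(\alpha_t,v_t)$ minimizes
$$f_1(\alpha x_{t-1}+v)+\alpha f_2(x_{t-1})+f_2(v),\qquad v\in K(z_t).\tag{3}$$
**RAFT-I** fixes $\alpha=1-\eta_t$. **RAFT-II** also optimizes over $\alpha\ge0$.
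- **Step 3:** Obtain $\hat g_t$ at $x_t$ and set $\bar g_t=(1-\eta_t)\bar g_{t-1}+\eta_t\hat g_t$.

With a single ray, RAFT-I searches over one scalar. RAFT-II includes the rescaling of [2], and its objective values never increase. We assume that the minimum in (3) is attained. This holds if $f$ is coercive, or if $f_1$ is quadratic and $f$ is bounded below.

We write $\hat g_t=g_t+\xi_t$, where $g_t=\nabla f_1(x_t)$ and $\xi_t$ is noise, possibly zero. Step 2 uses the true $f_1$ even when the gradients are noisy. If $f_1$ is not differentiable, $g_0$ is any subgradient and $g_t$ is a subgradient that certifies optimality in (3). For single-ray RAFT-I, Corollary 2 shows that bisection with arbitrary subgradients is enough.

## 3 Examples

The guarantees in this section are special cases of Theorem 1 with exact gradients. We report no experiments.

### 3.1 Sparse Linear Regression

#### 3.1.1 Problem Settings

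**(i) Loss and regularizers.** The loss is $f_1(x)=\frac12\|Ax-y\|_2^2$. The regularizer is $\lambda$ times the $\ell_1$ norm, the group norm or the trace norm. In the last case, $x$ and $y$ are matrices.

**(ii) Proximity operators.** Step 1 soft-thresholds the entries, group norms or singular values of $-c_t$ at level $\lambda$.

**(iii) Optimal scales.** Put $y'=y-(1-\eta_t)Ax_{t-1}$. Single-ray RAFT-I takes $v_t=\theta(z_t)z_t$, where

$$\theta(z)=\frac{\max\{0,\langle y',Az\rangle-f_2(z)\}}{\|Az\|_2^2},\qquad 0/0:=0.\tag{4}$$

Under the spectral splitting, different pieces have orthogonal right singular vectors, so their images under $A$ are orthogonal. The search therefore decouples, and (4) gives the scale of each piece. In both cases an iteration has the same order of cost as an iteration of FISTA.

Under a block splitting, (3) is a nonnegative quadratic program with one variable per active block. It is small when few groups are active. With singleton blocks and a dense $z_t$, it can be as hard as the original problem.

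#### 3.1.2 Guarantees

Every splitting gives $f(x_T)-f(x^*)\le5\|A\|_{\rm op}^2\|x^*\|_2^2/T^2$. Finer splittings give more.

For a block splitting, let $S$ be the set of blocks on which $x^*$ is nonzero, and let $A_S$ hold the corresponding columns. For all positive numbers $\Lambda_j$ with $A_S^TA_S\preceq\mathrm{diag}(\Lambda_jI)_{j\in S}$,

$$f(x_T)-f(x^*)\le\frac5{T^2}\sum_{j\in S}\Lambda_j\|x^{*(j)}\|_2^2.\tag{5}$$

Up to a constant, this is the bound of an APG method that is told both the optimal support and the best blockwise step sizes on it. The other columns do not appear, whatever their number, size or correlations.

For the spectral splitting, write $\|\cdot\|_{S_q}$ for the Schatten norms. For all $q\ge2$ at once,

$$f(x_T)-f(x^*)\le\frac{36\,\|A\|_{S_{2q/(q-2)}}^2\|x^*\|_{S_q}^2}{T^{1+2/q}}.\tag{6}$$

### 3.2 Kernel SVMs

The duals of the hard-margin and squared-hinge SVMs have $f_1(x)=\frac12x^TQx-\mathbf 1^Tx$ with $Q\succeq0$. The function $f_2$ is the indicator of the cone $\{x\ge0,\ y^Tx=0\}$. When a solution exists, the single-ray scale of RAFT-I is

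$$\theta_t=\frac{\max\{0,\langle\mathbf 1-(1-\eta_t)Qx_{t-1},z_t\rangle\}}{z_t^TQz_t},$$

and the error is at most $5\|Q\|_{\rm op}\|x^*\|_2^2/T^2$. The box-constrained dual used in [2] is not conic and is not covered.

## 4 Algorithm Analysis

We compare RAFT with a perfectly tuned method that sees the same gradients. That method appears only in the proofs.

**Definition 3 (Geometry).** A *geometry* of degree $q\ge2$ and radius $R>0$ consists of a $\mathcal G$-invariant norm $\|\cdot\|$, a nonempty $\mathcal G$-invariant compact convex set $B$, and a continuous mirror map $\omega:B\to[0,R^q]$ such that

$$\omega(sw+(1-s)w')\le s\omega(w)+(1-s)\omega(w')-s(1-s)\|w-w'\|^q\tag{7}$$

for all $w,w'\in B$ and $s\in[0,1]$. We denote the dual norm by $\|\cdot\|^\circ$.

Averaging over $\mathcal G$ preserves these conditions, so we may assume that $\omega$ is invariant. Since $B=-B$, taking $w'=-w$ and $s=1/2$ in (7) shows that $\|w\|\le R$ on $B$.

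The following standard examples take $B$ to be the norm ball with a given point $u$ on its boundary.

| Norm | $\omega(w)$ | Degree | Radius |
|---|---|---|---|
| Euclidean, possibly block-weighted | $\Vert w\Vert^2$ | $2$ | $\Vert u\Vert$ |
| $\ell_a$ or Schatten-$a$, $1<a\le2$ | $\Vert w\Vert^2/(a-1)$ | $2$ | $\Vert u\Vert/\sqrt{a-1}$ |
| $\ell_q$ or Schatten-$q$, $q\ge2$ | $2^{q-1}\Vert w\Vert^q$ | $q$ | $2\Vert u\Vert$ |

The $\ell$ norms are applied to the vector of block lengths. The last two rows follow from the Ball–Carlen–Lieb and Clarkson–McCarthy inequalities [26].

Throughout, let $\tau_t=t(t+1)/2$, so that $\eta_t=t/\tau_t$. Define

$$\ell_t(y)=\langle g_t,y\rangle+f_2(y),\qquad D_t(y)=f_1(y)-f_1(x_t)-\langle g_t,y-x_t\rangle\ge0.$$

**Lemma 1 (Common cone).** *Fix a geometry with invariant $\omega$. Let $z=\mathrm{prox}_{f_2}(-c)$ and $\ell=\langle c,\cdot\rangle+f_2$. For every $b>0$, the minimizer of $\ell+b\omega$ over $B$ lies in $K(z)$.*

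*Proof.* The minimizer $w$ exists because $B$ is compact and contains $0$. It is unique by (7).

Optimality of $z$ gives $-z\in\partial\ell(z)$. Since $\ell$ is sublinear, the function $\ell+\langle z,\cdot\rangle$ is nonnegative and vanishes at $z$. It is linear on $K(z)$ and $z$ is the sum of the pieces, so it vanishes on all of $K(z)$.

We construct $w'\in K(z)$ with $\langle z,w'\rangle\ge\langle z,w\rangle$.

- For a block splitting, rotate each block of $w$ to point along the corresponding block of $z$, and set it to zero if that block of $z$ is zero. The inequality is Cauchy–Schwarz.
- For the spectral splitting, write $z=\sum_{j\le k}\sigma_j(z)a_jb_j^T$ with positive singular values in decreasing order, and take $w'=\sum_{j\le k}\sigma_j(w)a_jb_j^T$. The inequality is von Neumann's trace inequality.

In both cases $w'$ is the midpoint of two points in the $\mathcal G$-orbit of $w$. They are obtained by restoring the discarded blocks, or the discarded singular values in orthogonal directions, with opposite signs. Hence $w'\in B$ and $\omega(w')\le\omega(w)$. Moreover,

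$$\ell(w')=-\langle z,w'\rangle\le-\langle z,w\rangle\le\ell(w).$$

Uniqueness gives $w=w'$. ∎

**Lemma 2 (Domination).** *For any points $w_t\in K(z_t)$ and any $u\in\operatorname{dom}f_2$,*

$$\tau_T\big(f(x_T)-f(u)\big)\le\sum_{t=1}^T\Big[t\big(\ell_t(w_t)-\ell_t(u)\big)-\tau_{t-1}D_t(x_{t-1})-tD_t(u)\Big].$$

*Proof.* The optimality condition for (3) says that $(\alpha_t,v_t)$ minimizes $\alpha\ell_t(x_{t-1})+\ell_t(v)$ over the search region. In both variants this region contains $(1-\eta_t,\eta_tw_t)$. By sublinearity,

$$\ell_t(x_t)\le\alpha_t\ell_t(x_{t-1})+\ell_t(v_t)\le(1-\eta_t)\ell_t(x_{t-1})+\eta_t\ell_t(w_t).\tag{8}$$

For $y\in\operatorname{dom}f_2$ we have the identity

$$f(x_t)-f(y)=\ell_t(x_t)-\ell_t(y)-D_t(y).$$

Add its instances $y=x_{t-1}$ and $y=u$ with weights $\tau_{t-1}$ and $t$. The left side becomes

$$\tau_t\big(f(x_t)-f(u)\big)-\tau_{t-1}\big(f(x_{t-1})-f(u)\big).$$

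Bound the right side by (8) and sum over $t$. ∎

The next lemma combines the standard optimistic regret bound [8, 22] with Lemma 1.

**Lemma 3 (Tuned competitor).** *Fix a geometry, a point $u\in B\cap\operatorname{dom}f_2$ and a number $\beta>0$. There are points $w_t\in K(z_t)\cap B$, each determined by $\hat g_0,\dots,\hat g_{t-1}$, and vectors $d_t\in2B$ such that*

$$\sum_{t=1}^Tt\big(\ell_t(w_t)-\ell_t(u)\big)\le\beta+\sum_{t=1}^T\Big[t\langle\hat g_t-\hat g_{t-1},d_t\rangle-\beta\frac{\|d_t\|^q}{R^q}\Big]+M_T,$$

*where $M_T=\sum_{t=1}^Tt\langle\xi_t,u-w_t\rangle$.*

*Proof.* Put $\hat\ell_t=\langle\hat g_t,\cdot\rangle+f_2$ and $\Psi_t=\beta R^{-q}\omega+\sum_{i=1}^ti\hat\ell_i$. All minima below are over $B$. Let $w_t'$ minimize $\Psi_t$, let $w_t$ minimize

$$\Phi_t=\Psi_{t-1}+t\hat\ell_{t-1}=\beta R^{-q}\omega+\tau_t\big(\langle c_t,\cdot\rangle+f_2\big),$$

and set $d_t=w_t-w_t'$. Lemma 1 gives $w_t\in K(z_t)$.

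By (7) and the minimality of $w_t$, we have $\Phi_t(w_t')\ge\Phi_t(w_t)+\beta R^{-q}\|d_t\|^q$. Since $\Psi_t=\Phi_t+t\langle\hat g_t-\hat g_{t-1},\cdot\rangle$, it follows that

$$\min\Psi_t\ge\min\Psi_{t-1}+t\hat\ell_t(w_t)+\beta R^{-q}\|d_t\|^q-t\langle\hat g_t-\hat g_{t-1},d_t\rangle.$$

Sum over $t$, and use $\min\Psi_0\ge0$ and $\min\Psi_T\le\beta+\sum_tt\hat\ell_t(u)$. Substituting $\hat\ell_t=\ell_t+\langle\xi_t,\cdot\rangle$ finishes the proof. ∎

We say that $f_1$ is *$(L,\varepsilon)$-smooth at $x$* if

$$f_1(x+v)\le f_1(x)+\langle g,v\rangle+\tfrac L2\|v\|^2+\varepsilon\qquad\text{for all }g\in\partial f_1(x),\ v\in4B.\tag{9}$$

Only directions in the span of $B$ enter this condition.

**Lemma 4 (Gradient differences).** *If (9) holds at $y$, then for all $g\in\partial f_1(y)$, $v\in4B$ and $t\ge0$,*

$$|\langle g-g_t,v\rangle|\le D_t(y)+\tfrac L2\|v\|^2+\varepsilon.$$

*Proof.* Convexity and (9) give

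$$f_1(x_t)+\langle g_t,y+v-x_t\rangle\le f_1(y+v)\le f_1(y)+\langle g,v\rangle+\tfrac L2\|v\|^2+\varepsilon.$$

Rearrange, and repeat with $-v$. ∎

**Theorem 1.** *Run RAFT-I or RAFT-II with either splitting. Take any geometry of degree $q$ and radius $R$, and any $u\in B\cap\operatorname{dom}f_2$. Suppose that:*

- *$f_1$ is $(L,\varepsilon)$-smooth at $u$ and at all iterates, where $L>0$ and $\varepsilon\ge0$;*
- *each $\xi_t$ has mean zero given the past, and $\mathbb E(\|\xi_t\|^\circ)^p\le\sigma^p$ for some $p\in(1,\frac q{q-1}]$.*

*Then for every $T\ge1$,*

$$\mathbb Ef(x_T)-f(u)\le\Big(9-\frac8q\Big)\frac{LR^2}{T^{1+2/q}}+3T\varepsilon+\frac{16\,\sigma R}{T^{1-1/p}}.\tag{10}$$

*If $\|\xi_t\|^\circ\le\sigma$ almost surely, then with probability at least $1-\delta$ the bound holds for $f(x_T)-f(u)$ itself, with the additional term $6\sigma R\sqrt{\log(1/\delta)/T}$.*

*Proof.* Apply Lemma 3 with $\beta=\beta_1+\beta_2$, where

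$$\beta_1=2LR^2T^{1-2/q},\qquad\beta_2=4\sigma RT^{1+1/p}.$$

Put $r_t=\|d_t\|/R\in[0,2]$ and $n_t=\|\xi_t-\xi_{t-1}\|^\circ$.

For $t\ge2$, apply Lemma 4 with $y=x_{t-1}$ and $v=td_t/\tau_{t-1}=2d_t/(t-1)\in4B$. Multiplying by $\tau_{t-1}$ gives

$$t\langle g_t-g_{t-1},d_t\rangle\le\tau_{t-1}D_t(x_{t-1})+2L\|d_t\|^2+\tau_{t-1}\varepsilon.$$

For $t=1$, take $g\in\partial f_1(u)$ and apply Lemma 4 with $y=u$ to both $g_1-g$ and $g-g_0$. Condition (9) at $x_0=0$ gives $D_0(u)\le LR^2/2+\varepsilon$, so

$$\langle g_1-g_0,d_1\rangle\le D_1(u)+L\|d_1\|^2+\tfrac12LR^2+3\varepsilon.$$

The $D$ terms in these two bounds are cancelled by those in Lemma 2. We obtain

$$\begin{aligned}\tau_T\big(f(x_T)-f(u)\big)\le{}&\beta+\tfrac12LR^2+\Big(3+\sum_{t=1}^T\tau_{t-1}\Big)\varepsilon+M_T\\&+\sum_{t=1}^T\big(2LR^2r_t^2-\beta_1r_t^q\big)+\sum_{t=1}^T\big(tRn_tr_t-\beta_2r_t^q\big).\end{aligned}\tag{11}$$

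Consider the first sum in the second line. The weighted AM–GM inequality gives

$$2LR^2r_t^2=\frac{\beta_1}T(Tr_t^q)^{2/q}\le\beta_1r_t^q+\frac{\beta_1}T\Big(1-\frac2q\Big),$$

so this sum is at most $(1-2/q)\beta_1$.

The second sum vanishes if $\sigma=0$. Otherwise let $p'=p/(p-1)\ge q$. Young's inequality and $r_t/2\le1$ give

$$tRn_tr_t\le\beta_2\Big(\frac{2tRn_t}{\beta_2}\Big)^p+\beta_2\Big(\frac{r_t}2\Big)^{p'}\le\beta_2\Big(\frac{2tRn_t}{\beta_2}\Big)^p+\beta_2r_t^q.$$

Since $\mathbb En_t^p\le(2\sigma)^p$, we have $\mathbb E(2tRn_t/\beta_2)^p\le1/T$. The second sum therefore has expectation at most $\beta_2$.

Each $w_t$ is bounded and is determined before $\xi_t$, so $\mathbb EM_T=0$. Also $\sum_{t\le T}\tau_{t-1}=(T-1)\tau_T/3$. Thus (11) yields

$$\tau_T\big(\mathbb Ef(x_T)-f(u)\big)\le(2-2/q)\beta_1+\tfrac12LR^2+3T\tau_T\varepsilon+2\beta_2.$$

Dividing by $\tau_T\ge T^2/2$ proves (10).

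If the noise is bounded, the second sum is at most $\beta_2$ almost surely, and the increments of $M_T$ are bounded by $2T\sigma R$. Azuma's inequality then gives $M_T\le2\sigma RT^{3/2}\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$. ∎

To obtain (5), take $\|w\|^2=\sum_j\Lambda_j\|w^{(j)}\|_2^2$, with $\Lambda_j=1$ outside $S$. Let $B$ be the set of vectors supported on $S$ with $\|w\|\le\|x^*\|$. Then (9) holds with $L=1$ and $\varepsilon=0$. To obtain (6), use the last row of the table and Hölder's inequality $\|AV\|_2\le\|A\|_{S_{2q/(q-2)}}\|V\|_{S_q}$. If $x^*=0$, let the radius tend to zero.

**Corollary 1 (Hölder smoothness).** *In Theorem 1, replace the smoothness assumption by $\|g-g'\|^\circ\le H\|x-x'\|^\nu$ for all $g\in\partial f_1(x)$ and $g'\in\partial f_1(x')$, where $H>0$ and $\nu\in[0,1]$. Then (2) holds.*

*Proof.* For every $\rho>0$, the linearization error of $f_1$ along $v$ is at most

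$$\frac H{1+\nu}\|v\|^{1+\nu}\le\frac{H\rho^{\nu-1}}2\|v\|^2+\frac{H\rho^{1+\nu}}2.$$

Use the resulting pair $(L,\varepsilon)$ with $\rho=RT^{-1-1/q}$. The first two terms of (10) then sum to at most $11HT\rho^{1+\nu}$. ∎

Single-ray RAFT-I can also be run by bisection. Call $\langle g,z_t\rangle+f_2(z_t)$ the *slope* of a subgradient $g$. If the slope at the start of the search ray is nonnegative, accept that point and put $\zeta_t=0$. Otherwise, stop at two points $x^\pm$ of the ray whose subgradients $g^\pm$ have slopes bracketing zero. Choose convex weights $\pi^\pm$ that average the slopes to zero, and put

$$x_t=\sum_\pm\pi^\pm x^\pm,\qquad g_t=\sum_\pm\pi^\pm g^\pm,\qquad\zeta_t=\pi^+\pi^-\langle g^+-g^-,x^+-x^-\rangle.$$

The error $\zeta_t$ is computable. Its upper bound $\frac14\langle g^+-g^-,x^+-x^-\rangle$ at least halves with each bisection.

**Corollary 2 (Inexact search).** *If (9) also holds at the points $x^\pm$, this implementation satisfies (10) with the additional term $2\sum_{t\le T}\tau_t\zeta_t/\tau_T$. If $\zeta_t\le\zeta/t^4$, that term is at most $6\zeta/T^2$.*

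*Proof.* The choice of slope preserves (8), so Lemmas 2 and 3 are unchanged. Let $\phi=\sum_\pm\pi^\pm f_1(x^\pm)\ge f_1(x_t)$. Averaging the two subgradient inequalities gives

$$f_1(y)\ge\phi+\langle g_t,y-x_t\rangle-\zeta_t\qquad\text{for all }y.$$

Hence $D_t\ge-\zeta_t$ and $\phi\le f_1(x_t)+\zeta_t$. Averaging (9) at $x^\pm$ then shows that it holds for the pair $(x_t,g_t)$ with $\varepsilon+\zeta_t$ in place of $\varepsilon$.

In the proof of Theorem 1, iteration $t\ge2$ therefore incurs the extra error $t\zeta_t+\tau_{t-1}(\zeta_t+\zeta_{t-1})$, and the first iteration incurs $\zeta_1$. These errors sum to at most $2\sum_t\tau_t\zeta_t$. The last claim follows from $\sum_t(t+1)/t^3<3$. ∎

We finally turn to regularizers that are not homogeneous. A *search method* is a deterministic algorithm that maintains a growing subspace $V$ of dimension at most $k$, to which it may add any vectors. It knows $f_1$, $\nabla f_1$ and $f_2$ at every point of $V$ for free, so it can perform any search there. It may evaluate $\mathrm{prox}_{\gamma f_2}(v)$ for $v\in V$ and $\gamma>0$ at most $T$ times, and it outputs a point of $V$. It receives no other information. Single-ray RAFT with exact gradients is such a method.

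**Theorem 2.** *Let $T\ge1$ and $n\ge k+T+2$. For every search method there is an instance of (1) on which the output $x$ satisfies*

$$f(x)-f(x^*)\ge\tfrac15L\|x^*\|_2^2>0.$$

*Here $f_1$ is a convex quadratic with $L$-Lipschitz gradient, $f_2$ is the indicator of a polyhedron containing $0$, and $x^*$ is a minimizer.*

*Proof.* We choose orthonormal vectors $e_0,\dots,e_{T+1}$, numbers $1=b_1<\dots<b_{T+1}$ and $L>0$ as the method runs. The instance has

$$f_1(x)=-\langle e_0,x\rangle+\tfrac L2\langle e_{T+1},x\rangle^2,$$

and $f_2$ is the indicator of

$$C=\{x:\langle e_0,x\rangle\le b_i+\kappa_i\langle e_i,x\rangle\text{ for }1\le i\le T+1\},$$

where $\kappa_i=4\sqrt T$ for $i\le T$ and $\kappa_{T+1}=1$. We may assume that the method makes exactly $T$ proximal calls.

After $i-1$ calls, we have fixed $e_0,\dots,e_{i-1}$ and $b_1,\dots,b_i$. All later vectors $e_j$ will be orthogonal to the current $V$. On $V$ we therefore have $f_1=-\langle e_0,\cdot\rangle$ and $\nabla f_1=-e_0$. The set $C\cap V$ is described by the first $i-1$ constraints and by $\langle e_0,x\rangle\le b_i$. All the free information is thus already determined.

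When the $i$-th call is made at a point $v$, choose $e_i$ orthogonal to $V$ and to the earlier $e_j$. Return the projection $w$ of $v$ onto the set defined by the first $i$ constraints, and put $b_{i+1}=1+\max\{b_i,\langle e_0,w\rangle\}$. Since $w\in v+\mathrm{span}(e_0,\dots,e_i)$, it is orthogonal to all later $e_j$ and satisfies all later constraints. Hence $w$ is also the projection onto $C$.

After the output $x$ is announced, choose $e_{T+1}$ in the same way. With $b=b_{T+1}$, we have $f(x)\ge-b$. No answer has depended on $L$, so we may now set $L=1/(10b)$.

The last constraint implies $f\ge-b-1/(2L)$, and equality holds at the feasible point

$$x^*=\Big(b+\frac1L\Big)\Big(e_0+\frac1{4\sqrt T}\sum_{i=1}^Te_i\Big)+\frac{e_{T+1}}L.$$

Finally, $L^2\|x^*\|_2^2=1.21\cdot\frac{17}{16}+1<\frac52$. The error is therefore at least $1/(2L)>L\|x^*\|_2^2/5$. ∎

## 5 Conclusion

For a homogeneous regularizer, changing the step size or the symmetric mirror map of dual averaging only rescales the pieces of its proximal output. A search over those scales therefore competes with every tuning at once. The resulting algorithm has no parameters and attains the optimally tuned rates across smoothness classes, noise levels and geometries. Theorem 2 rules out the same guarantee for general convex regularizers.

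Our results require access to the true loss during the search, and the search can be expensive when there are many pieces and no closed form. They also give no linear rate under strong convexity. Obtaining one by rescaling alone remains open.

## References

[1] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[2] Z. Zhang, V. Saligrama. RAPID: Rapidly accelerated proximal gradient algorithms for convex minimization. arXiv:1406.4445.

[3] Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 2015.

[4] T. Li, G. Lan. A simple uniformly optimal method without line search for convex optimization. arXiv:2310.10082.

[5] I. Kuruzov, A. Vyguzov, I. Dorofeev, A. Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731.

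[6] L. Jiang, K. Tang, Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878.

[7] A. Kavis, K. Levy, F. Bach, V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*, 2019.

[8] P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. *ICML*, 2020.

[9] I. Kreisler, M. Ivgi, O. Hinder, Y. Carmon. Accelerated parameter-free stochastic optimization. *COLT*, 2024.

[10] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

[11] A. Nemirovski. Orth-method for smooth convex optimization. *Izv. AN SSSR, Tekhn. Kibernetika*, 1982.

[12] Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.

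[13] Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. arXiv:1809.05895.

[14] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[16] F. Kunstner, V. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*, 2023.

[17] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[18] The radiant dissent of gradient descent methods. arXiv:2612.12891.

[19] A. Nemirovski, Y. Nesterov. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*, 1985.

[20] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

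[21] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.

[22] A. Rakhlin, K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

[23] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

[24] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

[25] G. Farina, C. Kroer, T. Sandholm. Faster game solving via predictive Blackwell approachability. *AAAI*, 2021.

[26] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
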